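\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}

\def\CBT{C_{\rm BT}}
\def\CS{C_{\rm SNIC}}
\def\Ith{I_{\rm SN1}}
\def\gK{g_{\rm K}}
\def\vK{v_{\rm K}}
\def\Pb{P_{\rm block}}
\def\eps{\varepsilon}
\def\dd{{\rm d}}

\begin{document}

\title{Saddle-node loops in planar type-I neuron models:\\
a shooting proof, and a counterexample for the big loop}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Type-I neurons start to fire at a saddle-node on an invariant cycle
(SNIC). Hesse, Schleimer and Schreiber argued that, in planar models,
the SNIC is enclosed by two saddle-node loop (SNL) bifurcations as the
capacitance varies: a small loop above it, and a big loop between it
and the Bogdanov-Takens (BT) point. We treat their models, which have
one restorative gate, an inverted N-shaped voltage nullcline and at
most three fixed points, by following a single orbit for one turn. We
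prove that $(i)$ the small loop always exists, $(ii)$ the SNIC regime
ends in an SNL on both sides, before the BT point, unless that point
carries a non-generic cuspidal loop, and $(iii)$ the big loop exists
if, at the BT point, no periodic or homoclinic orbit stays above the
threshold voltage. The last condition is absent from the original
statement and cannot be dropped: we construct a model that meets all
the original assumptions and has no big SNL.
\end{abstract}

\maketitle

\section{Introduction}

How a neuron responds to its input depends on the bifurcation at which
it starts to spike. In type-I neurons, this is usually a
\emph{saddle-node on an invariant cycle} (SNIC). The onset switches to
a \emph{saddle homoclinic orbit} (HOM) at a \emph{saddle-node loop}
(SNL) bifurcation \cite{schecter}. Hesse, Schleimer and Schreiber
\cite{hesse} showed that this switch reshapes the phase-response
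curve, with consequences for coding and synchronization. Their main
theorem says that the switch is always available. In a planar model
with a SNIC, raising or lowering the capacitance leads to an SNL, and
the Bogdanov-Takens (BT) point comes only later. In detail, they state
the ordering
\begin{equation}\label{eq.order}
 \CBT<C_{\rm big\,SNL}<\CS<C_{\rm small\,SNL}.
\end{equation}

Such sequences were known near a codimension-three point
\cite{kirst,pereira} and, in part, in the relaxation limit \cite{dmw}.
The global argument of Ref.~\cite{hesse} starts from the relaxation
limit and from the unfolding of a second BT point. It then traces Hopf
and HOM branches through the plane of input and capacitance, guided by
a Melnikov integral.

Here, we keep the input at threshold and ask where a single spike
lands. There are five possible outcomes, and a change of capacitance
can only move between neighboring ones. The loops then follow from the
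intermediate value theorem, without singular perturbation theory,
Melnikov integrals or the continuation of branches. Both ingredients
are classical: the equation of Li\'enard \cite{lienard}, and the
shooting of a separatrix, as used for the damped pendulum and the
Josephson junction \cite{tricomi,levi}.

We recover the generic enclosure of the SNIC by two SNL bifurcations
in full. For the claim that a \emph{big} loop lies below the SNIC, we
need one more hypothesis, because Eq.~\eqref{eq.order} is false under
the original assumptions alone.

Section~\ref{sec.model} defines the models and Sec.~\ref{sec.result}
states the results. The proof is in Appendix~\ref{sec.proof}, and the
counterexample, on which the proof does not depend, is in
Appendix~\ref{sec.example}.

\section{Planar conductance-based neuron model}\label{sec.model}

The voltage $v$ and the gating variable $n$ obey
\begin{equation}\label{eq.model}
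\begin{aligned}
 C\,\dd v/\dd t&=I-I_0(v)-\gK\,n\,(v-\vK),\\
 \tau(v)\,\dd n/\dd t&=n_\infty(v)-n,
\end{aligned}
\end{equation}
with capacitance $C>0$, input $I$, and $\gK,\tau>0$. All functions are
twice continuously differentiable. The term $I_0$ collects the leak
and the instantaneous currents, so $I_0\to\pm\infty$ as
$v\to\pm\infty$. (The planar formula in Ref.~\cite{hesse} displays
only the leak, but an instantaneous inward current is needed for (A3)
below.) Fixed points solve $I=I_\infty(v)$, where
$I_\infty=I_0+\gK n_\infty\,(v-\vK)$.

Assumptions (A1)--(A4) are those of Ref.~\cite{hesse}, and (A0) spells
out the fixed-point structure used throughout that work.

\paragraph*{(A0)} $I_\infty$ has exactly two critical points: a
non-degenerate maximum $\Ith$ at the threshold voltage $v_0>\vK$,
followed by a minimum $I_{\rm SN0}$. At $I=\Ith$ there are thus two
fixed points, the fold point $P$ at $v_0$ and a point $\Pb$ at higher
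voltage.

\paragraph*{(A1)} For some $C=\CS$, firing starts at $I=\Ith$ in a
non-degenerate SNIC bifurcation.

\paragraph*{(A2)} For $C=\CS$ and $I<\Ith$, the dynamics relax to the
resting state, which is the only stable fixed point. For large $I$,
they relax to a fixed point again.

\paragraph*{(A3)} At $I=\Ith$, the voltage nullcline $n=h(v)$,
$v>\vK$, first falls, then rises, then falls.

\paragraph*{(A4)} $n_\infty$ is positive and bounded,
$\partial_vn_\infty>0$, and $v\,\partial_vn_\infty\to0$ as
$v\to\pm\infty$.

\medskip
We use the standard local portrait of a non-degenerate saddle-node
whose second eigenvalue is negative \cite{kuznetsov,perko}. Exactly
one orbit leaves it. An orbit that tends to it is either tangent to
the zero eigendirection or lies on the strongly stable manifold. If
the outgoing orbit returns in the first way, we have a SNIC, and if it
returns in the second way, an SNL. The SNL is \emph{small} if the
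orbit arrives from $v>v_0$. It is \emph{big} if the orbit arrives from
$v<v_0$, so that the loop encloses the nodal side of $P$. At a BT
point both eigenvalues vanish, and an orbit homoclinic to such a point
is called a \emph{cuspidal loop} \cite{drs}.

\section{SNL bifurcations bound the SNIC regime}\label{sec.result}

\paragraph*{\textbf{Theorem}} Assume (A0)--(A4). Along the line
$I=\Ith$, the following holds.
\begin{enumerate}
\item[(a)] $P$ is a BT point for exactly one capacitance $\CBT$, and
$0<\CBT<\CS$. For $C<\CBT$, the resting state loses stability before
the fold, through a pair of imaginary eigenvalues.
\item[(b)] A small SNL occurs at some $C>\CS$.
\item[(c)] The SNIC persists on a maximal open interval $(C_-,C_+)$
around $\CS$. The end $C_+$ is finite and is an SNL point. Unless
there is a cuspidal loop at $\CBT$, the end $C_-$ is an SNL point too,
and $C_->\CBT$.
\item[(d)] A big SNL occurs between $\CBT$ and $\CS$, so that
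Eq.~\eqref{eq.order} holds, if the model also satisfies (A5) below.
\end{enumerate}

\paragraph*{(A5)} At $(I,C)=(\Ith,\CBT)$, no periodic or homoclinic
orbit is contained in $v>v_0$.

\medskip
The exception in (c) is non-generic, and (A5) holds whenever an
explicit inequality on the nullclines is satisfied
[Appendix~\ref{sec.complements}]. It is not, however, a consequence of
the other assumptions.

\paragraph*{\textbf{Proposition}} There is a model with leak,
instantaneous sodium and potassium currents that satisfies (A0)--(A4)
and has no big SNL at any $C>\CBT$. Both ends of its SNIC interval are
small SNL points.

\section{Discussion}

The capacitance acts on a planar neuron only through a friction term
[Eq.~\eqref{eq.lienard}]. For large capacitance, the spike loses too
much energy to return to threshold. At the BT point, too little
friction is left at threshold to stop an orbit that arrives from lower
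voltages. The SNIC regime must therefore end on both sides.

The landing point of the spike need not move monotonically in between.
Reference~\cite{hesse} obtains monotonicity from a Melnikov integral
containing the scalar product of the vector field with its derivative
by $C$. The splitting of a loop is governed by the wedge product
instead, which is proportional to $(\dd v/\dd t)(\dd n/\dd t)$ and
changes sign during a spike. Accordingly, we claim neither uniqueness
nor transversality of the SNL points, and the Proposition shows that
uniqueness can fail. Its nullclines are artificial, so it limits the
general theorem without affecting the numerical results of
Ref.~\cite{hesse}.

\appendix

\section{Mathematical argument for the ordering of bifurcations}
\label{sec.proof}

\subsection{The neuron as a particle with friction}

Set $I=\Ith$ and introduce a new voltage and time,
\[
 x=\int_{v_0}^v\frac{\dd u}{\gK\,\tau(u)\,(u-\vK)},\qquad
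 \dd s=\frac{\dd t}{\sqrt C\,\tau(v)}.
\]
Note that $x\to-\infty$ as $v\downarrow\vK$. From now on, primes are
derivatives by $x$ and dots are derivatives by $s$.
Equation~\eqref{eq.model} becomes $\dot x=(h-n)/\sqrt C$,
$\dot n=\sqrt C\,(n_\infty-n)$, that is,
\begin{equation}\label{eq.lienard}
 \ddot x+D\dot x+G=0,\quad D=\frac{C-h'}{\sqrt C},\quad G=n_\infty-h.
\end{equation}
The function $G=(I_\infty-\Ith)/[\gK(v-\vK)]$ does not depend on $C$.
By (A0), it has a double zero at $x=0$, which is $P$, and a simple
zero at some $x=q>0$, which is $\Pb$. Elsewhere it has the sign of
$x-q$.

A \emph{run} is a maximal piece of an orbit on which $\dot x\neq0$.
The speed $y=|\dot x|$ of a rightward (upper sign) or leftward (lower
sign) run obeys
\begin{equation}\label{eq.speed}
 y'=\mp D-G/y .
\end{equation}

\paragraph*{\textbf{Observation 1} The BT point: Part (a) holds with
$\CBT=h'(0)$.}
The eigenvalues at $P$ are $0$ and $-D(0)$. The second vanishes only
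for $C=h'(0)=n_\infty'(0)>0$, in agreement with Ref.~\cite{kirst}, and
it is negative at $\CS$. Hence $\CBT<\CS$. On the resting branch
$v<v_0$, the Jacobian of Eq.~\eqref{eq.model} has determinant
$\partial_vI_\infty/(C\tau)>0$ and trace
$-(\partial_vI_0+\gK n_\infty)/C-1/\tau$. The trace is negative where
$\partial_vI_0>0$, hence at some $v<v_0$. For $C<\CBT$ it is positive
at $v_0$, so it changes sign in between.

\paragraph*{\textbf{Lemma 1} The spike: Exactly one orbit $\Gamma$
leaves $P$ in a rightward run, and it depends continuously on $C$.}
On $[0,q)$, the right-hand side of Eq.~\eqref{eq.speed} is
non-increasing in $y$. Two runs with the same direction and frictions
$D_1,D_2$ therefore satisfy
\begin{equation}\label{eq.contract}
 |y_1-y_2|(x)\le|y_1-y_2|(0)+\int_0^x|D_1-D_2| .
\end{equation}
On a compact subinterval of $(0,q)$, we have $y'\ge1$ whenever $y$ is
small. So the solutions with $y(0)=a>0$ exist on $[0,q)$, and on
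$(0,q)$ they are locally bounded away from zero, uniformly in $a$. By
Eq.~\eqref{eq.contract}, they converge as $a\to0$ to a solution with
$y(0)=0$, which is unique and continuous in $C$.

\subsection{Five outcomes of a spike}

Every run of $\Gamma$ ends at a finite $x$. On the right, this is
because $n>0$ along $\Gamma$, while $h<0$ for large $v$. On the left,
a leftward run has $y'\ge D\ge\sqrt C$ beyond the lower knee of $h$.
At its end, a run tends to a fixed point or turns around. Rightward
runs can turn only where $G>0$, and leftward runs only where $G<0$.

For $C>\CBT$, this leaves five outcomes $k(C)$:
\begin{enumerate}
\item \emph{Undershoot.} One of the first two runs tends to $\Pb$, or
the second turns at some $x>0$.
\item \emph{Small SNL.} The second run tends to $P$.
\item \emph{SNIC.} The second run crosses $x=0$, and the third tends
to $P$ with $\dot x/x\to0$.
\item \emph{Big SNL.} The same, but $\dot x/x\to-D(0)$.
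\item \emph{Overshoot.} The second and third runs both cross $x=0$.
\end{enumerate}
In outcome 2, the approach is strongly stable because $y'\ge D$. Since
runs of the same direction cannot cross, any later turns of $\Gamma$
lie inside the first in outcome 1, and outside it in outcome 5. In
neither case does $\Gamma$ tend to $P$. Hence (A1) says that
$k(\CS)=3$. Outcomes 1, 2 and 5 also make sense at $C=\CBT$, where
outcome 2 is a cuspidal loop.

\paragraph*{\textbf{Lemma 2} No outcome is skipped: Odd outcomes
persist under small changes of $C$. Near any $C^*>\CBT$, we have
$|k(C)-k(C^*)|\le1$.}
Turning around and crossing $x=0$ are transversal events in finite
time, so they persist by Lemma~1. A run can tend to $\Pb$ only if this
point is a stable node, as $G'(q)>0$, and capture by a stable node
persists too. Thus each of the conditions $k=1$, $k\ge3$ and $k=5$ is
open. It remains to treat $k(C^*)=2$ and $3$.

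Let $\kappa=D(0)/2$, evaluated at $C^*$. As $G=O(x^2)$, there is a
$\delta\in(0,q)$ such that, for all $C$ near $C^*$,
\[
 D>\kappa+\frac{|G|}{\kappa|x|}\qquad\text{for }0<|x|\le\delta,
\]
and $D(0)>\kappa$. Consider the triangle
\[
 T=\{-\delta<x<0,\ 0\le\dot x<\kappa|x|\}.
\]
On its upper edge, Eq.~\eqref{eq.speed} gives $y'<-\kappa$. An orbit
in $T$ therefore stays there and tends to $P$ with
$|\dot x/x|<\kappa<D(0)$, hence with $\dot x/x\to0$.

If $k(C^*)=3$, the third run enters the interior of $T$. It still does
so for nearby $C$, and $k(C)=3$. If $k(C^*)=2$, the second run has
speed below $\kappa\delta$ at some $x\in(0,\delta)$, and this also
persists. Because $y'\ge D>\kappa$, the run ends before $x=-\delta$.
Either it does not cross $x=0$, or it turns in $T$. In both cases
$k(C)\le3$, which proves the lemma.

In particular, \emph{between two capacitances above $\CBT$, every
intermediate even outcome occurs}. Otherwise, the smaller and the
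larger outcomes would split an interval into two disjoint, non-empty
open sets.

\subsection{The lower part, $C<\CS$}

\paragraph*{\textbf{Lemma 3} The SNIC cannot reach the BT point: At
$C=\CBT$, no run tends to $P$ from the left.}
Here $|D|\le M|x|$ near $x=0$, for some $M>0$. Such a run would have
$y'\ge-M|x|$ and $y(0)=0$, so $y\le Mx^2/2$. As $G''(0)\ne0$, the term
$|G|/y$ would then be bounded away from zero, giving $y'>0$ near
$x=0$. This contradicts $y>0=y(0)$.

\paragraph*{\textbf{Observation 2} The lower loops: The claim on $C_-$
and part (d) hold.}
By Lemma~2, outcome 3 holds on a maximal open interval $(C_-,C_+)$
around $\CS$, and a finite end of it cannot have an odd outcome. If
$C_->\CBT$, it is thus an SNL point. If $C_-=\CBT$, Lemma~3 leaves
only the cuspidal loop.

For (d), note that $h'(q)\ge\CS$. Otherwise $\Pb$ would be stable at
$\CS$, also for slightly lower input, against (A2). So $\Pb$ is a
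source at $\CBT$. An undershoot at $\CBT$ would then yield a periodic
orbit in $x>0$ by the Poincar\'e-Bendixson theorem. Hence (A5)
excludes outcomes 1 and 2, and Lemma~3 gives $k(\CBT)=5$. This
persists for slightly larger $C$. Since $k(\CS)=3$, outcome 4 occurs
in between.

\subsection{The upper part, $C>\CS$}

\paragraph*{\textbf{Observation 3} The upper loops: The claim on $C_+$
and part (b) hold.}
By (A3), $h'$ has a finite maximum. For $C>\max h'$, the friction is
positive everywhere. The energy
\[
 E=\tfrac12\dot x^2+\int_0^xG,\qquad \dot E=-D\dot x^2,
\]
then decreases along $\Gamma$ from its initial value zero. As $E\ge0$
on the line $x=0$, the orbit can neither reach this line nor tend to
$P$, so $k(C)=1$. Hence $C_+$ is finite, and therefore an SNL point.
Since $k(\CS)=3$, outcome 2 occurs at some $C\in(\CS,\max h']$.

This completes the proof of the Theorem.

\subsection{Complements}\label{sec.complements}

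\paragraph*{Cuspidal loops are non-generic.}
Add $\alpha\chi(x)$ to both $h$ and $n_\infty$, where $\chi$ is a
smooth monotone step from $0$ to $1$ that rises within a compact part
of $(0,q)$. This changes neither $G$ nor $\CBT$, and $D$ decreases
with $\alpha$. Suppose two values of $\alpha$ gave cuspidal loops. By
comparison in Eq.~\eqref{eq.speed}, the larger value has a faster
first run, which turns further right, and a strictly faster second
run. But near $x=0$ the two second runs coincide by
Eq.~\eqref{eq.contract}. So at most one $\alpha$ is exceptional.

\paragraph*{A test for (A5).}
Suppose that, for some $b>q$, we have $h'\ge\CBT$ on $[0,b]$ and
\[
 \int_q^b(h'-\CBT)>\Big(2\,\CBT\int_0^q|G|\Big)^{1/2}.
\]
This asks for a small $\CBT$, as in the relaxation regime of
Ref.~\cite{dmw}. At $\CBT$, a closed orbit in $x>0$ must pass beyond
$b$, or else it would only gain energy. Its leftward run then reaches
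$q$ with speed at least $\int_q^b|D|$, hence with $E>0$, and goes on
to cross $x=0$. So (A5) holds.

\paragraph*{The loops come with HOM orbits.}
Near an SNL, the signed distance between the outgoing and incoming
separatrices extends continuously to $I<\Ith$, where its zeros are HOM
orbits \cite{schecter}. At $\Ith$, its sign distinguishes the two
neighboring odd outcomes. Let $J$ be the maximal interval of outcome
2, possibly a single point, that contains the infimum of the
undershoot values above $\CS$. By Lemma~2, outcomes 1 and 3 both occur
arbitrarily close to $J$. The distance thus changes sign, and a small
HOM orbit exists near $J$ for every $I$ slightly below $\Ith$. Under
(A5), the supremum of the overshoot values below $\CS$ gives big HOM
orbits in the same way.

\section{A model without a big SNL}\label{sec.example}

We build a nullcline from plateaus and steep ramps, so that the speed
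of a spike can be computed by hand. The heights are chosen such that a
slightly lower capacitance turns the SNIC into an undershoot.

\subsection{Model definition}

Take $\tau=1$, $\gK=\theta$, $\vK=-1/\theta$ and $v_0=\Ith=0$, so that
$1+\theta v=e^{\theta x}$. On a bounded window of $x$, we prescribe
smooth functions $h$ and $n_\infty$, with $0<n_\infty<1$ and
$n_\infty'>0$, and set $I_0=-e^{\theta x}h$. They depend on a small
$\eps>0$, and $\theta\le\eps^2$ is chosen sufficiently small
afterwards. Let
\[
 (C_1,C_2,C_3)=(0.981,\ 0.982,\ 0.983)\,\eps^2 .
\]

On $[-1,0]$, put $n_\infty=C_2+C_1x$ and $h=n_\infty+\eps^3x^2$, so
that $\CBT=C_1$. On $[-2,-1]$, let $h$ pass through its lower knee,
with $h'<n_\infty'\le C_1$. To the right of $x=0$, we place seven
consecutive pieces:
\begin{center}
\begin{tabular}{ccl}
\hline
piece & length & behavior of $h$\\
\hline
1 & $\eps$ & rises to $1/2$\\
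2 & $200^2$ & plateau\\
3 & $\eps$ & rises by $196\eps$\\
4 & $47$ & plateau\\
5 & $\eps$ & rises by $7\eps$\\
6 & $\eps$ & falls by $99\eps$\\
7 & $100^2$ & plateau\\
\hline
\end{tabular}
\end{center}
On the plateaus $|h'|\le2\eps^2$, and on pieces 2--5 we require
$h'>\eps^2$. The upper knee lies in piece 6, after an initial rise of
$O(\eps^2)$. Piece 7 is followed by a \emph{wall}, where $h'$ drops to
$-1$ within a distance $\eps$ and keeps this value until $h<0$. This
ends the window.

The function $n_\infty$ makes a single \emph{step}, from $O(\eps^2)$
to $1-O(\eps)$, within the last $\eps$ of piece 4. We take
$n_\infty'<h'$ between $x=0$ and the foot of the step, and
$n_\infty'>h'$ afterwards, such that both zeros of $G'$ are simple.
For small $\theta$, the current $I_\infty=e^{\theta x}G$ then has just
two critical points in the window, and $I_{\rm SN0}>-1$.

Finally, write $I_0=g_{\rm L}(v-v_{\rm L})+m(v)(v-v_{\rm Na})$. For
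large $g_{\rm L}$, $-v_{\rm L}$ and $v_{\rm Na}$, the sodium
conductance $m$ is positive and increasing on the window. Let $m$ and
$n_\infty$ level off quickly outside. The slope
$\partial_vI_0=-h'-\theta h$ is positive at both ends of the window
and stays positive beyond them, and neither $h$ nor $I_\infty$
acquires further critical points. Thus (A0), (A3) and (A4) hold.

An input $I\in[-1,0]$ replaces $h$ by $h+Ie^{-\theta x}$ in
Eq.~\eqref{eq.lienard}. On the window, this raises $G$, and it lowers
$D$ by at most $O(\eps)$.

\subsection{Dynamics at threshold}

\paragraph*{\textbf{Lemma 4} A trapping region: For $C\ge C_3$,
outcomes 4 and 5 do not occur.}
Let $K$ be the quadrant $v\le0$, $n\ge0$, with the triangle under the
edge $n=C_2(1+x)$, $-1\le x\le0$, removed. For $I\le0$, we have on
this edge
\[
 \sqrt C\,(\dot n-C_2\dot x)\ge(C-C_2)(C_2-C_1)|x|-C_2\eps^3x^2,
\]
which is positive for $x<0$. On the other two edges, $n$ increases and
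$v$ does not increase, respectively. So $K$ is forward invariant for
all $I\le0$. If $\Gamma$ crosses $x=0$, it enters $K$ and cannot
overshoot. Nor can it arrive along the strongly stable manifold, which
has slope $\dd n/\dd x=C>C_2$ and so lies outside $K$ near $P$.

\paragraph*{\textbf{Lemma 5} The speed of a spike: We have
$k(\eps^2)=3$, and $k(C)=1$ for $C_1\le C\le C_3$.}
Let $C=\eps^2/\mu^2$ with $1\le\mu\le1.01$. For later use, we allow
any $I\in[-1,0]$. All speeds are stated up to errors that vanish
uniformly as $\eps\to0$. Equation~\eqref{eq.speed} gives two rules.
\begin{itemize}
\item Crossing piece 3, 5 or 6 in either direction adds $196\mu$,
$7\mu$ or $-99\mu$ to the speed, if the speed stays away from zero. If
the force $-G$ points along the run, the gain on pieces 3 and 5 is at
least this large for any initial speed.
\item On a plateau, the energy is conserved at bounded speeds. At
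$I=0$, $G$ tends to $-1/2$ before the step and to $1/2$ after it. So
$y^2$ gains the distance traveled toward the step and loses the
distance traveled away from it. Lower input only favors leftward runs.
\end{itemize}

Take a rightward run that traverses piece 3, with $G\le0$ from there
to the step. It enters piece 7 with speed at least
$(196+7-99)\mu\ge104$. If it turns in piece 7, it comes back with the
same speed. Otherwise, it later recrosses all of piece 7. Either way,
it returns to piece 6 with speed at least $100$. By the two rules, it
then enters piece 2 with speed at least
\begin{equation}\label{eq.phi}
 \Phi(\mu)=\sqrt{(100-92\mu)^2-47}+196\mu .
\end{equation}
No stop occurs on the way, since $100-99\mu\ge0.01$ and
$100-92\mu>7$.

For $\Gamma$ at $I=0$, the return speeds $100$ and $\Phi(\mu)$ are
exact. Indeed, $\Gamma$ reaches the wall because $104>100$, and it
turns where $h=n>0$, so that $G<1$. Where $h'=-1$, we have
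$D\ge1/\eps$, and the leftward speed cannot exceed $\eps$. So $\Gamma$
re-enters piece 7 with vanishing speed.

Crossing piece 2 requires speed $200$. As $\Phi(1)=196+\sqrt{17}>200$,
the run for $\mu=1$ crosses piece 2. It also crosses piece 1, which is
short and has $D\le\eps$. Lemma~4 then gives $k(\eps^2)=3$. On the
other hand, $\Phi$ is concave and $\Phi(1.008)<199.97$. For
$1.008\le\mu\le1.01$, the orbit $\Gamma$ therefore turns in piece 2.
This range covers $C_1\le C\le C_3$, which proves the lemma.

So (A1) holds with $\CS=\eps^2$, no big SNL exists for $C>\CBT$, and
both $C_\pm$ are small SNL points.

\subsection{Dynamics away from threshold}

\paragraph*{\textbf{Lemma 6} No second attractor: The model satisfies
(A2).}
Let $C=\eps^2$. For $n\ge0$, the divergence
$-1-(\partial_vI_0+\theta n)/C$ of Eq.~\eqref{eq.model} is negative
both for $v\le0$ and to the right of the window. For large $I$, every
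orbit ends up in the latter region and, by Bendixson's criterion,
tends to the only fixed point.

Now let $I<0$. The resting state lies in $K$ and is stable. Other
fixed points exist only for $I\ge I_{\rm SN0}$. They are a saddle in
$x>0$ and $\Pb$, which merge at $I_{\rm SN0}$. The point $\Pb$ lies in
the step, where $D<0$, and is unstable.

Suppose there were a periodic or homoclinic orbit. It cannot meet $K$,
which is invariant, has negative divergence and contains no saddle. So
it does not cross the vertical line through the resting state, since
one of the crossings would lie above that state, in $K$. It must then
enclose or tend to $\Pb$. Its leftmost point has $G\le0$ and hence is
not to the left of the saddle. The orbit thus lies in $x>0$, and
$G\le0$ from its leftmost point up to $\Pb$.

The orbit cannot stay within pieces 2--5, where it only gains energy.
If it leaves them on the left, it traverses piece 3. If it leaves them
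on the right, it gains speed at least $7$ on its way back through
piece 5. As $7^2>47$, it then traverses pieces 4 and 3. Being closed,
the orbit in both cases also traverses piece 3 to the right. The bound
$\Phi(1)>200$ from Eq.~\eqref{eq.phi} now carries it across $x=0$, a
contradiction.

All forward orbits are bounded, so by the Poincar\'e-Bendixson theorem
each tends to a fixed point. Apart from the unstable fixed points and
at most two separatrices, all orbits tend to the resting state. This
proves (A2) and the Proposition.

\end{document}
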